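\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Limits of the covering bound for the game of\\ Cops and Robber on geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a compact geodesic space of Assouad dimension at most $\alpha$, roughly $\eps^{-\alpha}$ cops get within distance $\eps$ of the robber just by occupying a net. We show that, for $\alpha>1$, the best exponent valid in all such spaces lies between $(\alpha-1)/2$ and $(\alpha+1)/2$. The main result is the lower bound: for every $\beta<(\alpha-1)/2$ we construct such a space in which $\Omega(\eps^{-\beta})$ cops are needed. The construction also gives, for every $\delta>0$, arbitrarily large $n$-vertex graphs with cop number at least $n^{1/2-\delta}$ whose doubling constant is bounded in terms of $\delta$.
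\end{abstract}

\section{Introduction}

In the game of Cops and Robber on a graph \cite{NoWi83,AiFr84}, several cops and one robber take turns moving along edges. The least number of cops that can force a capture is the \emph{cop number} $c(G)$. Meyniel conjectured (see \cite{Fr87}) that $c(G)=O(\sqrt n)$ for connected graphs of order $n$. The exponent $1/2$ cannot be lowered, as shown by projective planes, by random graphs \cite{BoKuLe13}, and even by subcubic graphs \cite{HoMoGo21}. Erde \cite{Er26} has recently proved the weak form of the conjecture. His argument also gives the full conjecture, up to a polylogarithmic factor, for graphs of small diameter.

Pursuit in metric spaces goes back to the Lion and Man problem, see \cite{BoLeWa12}. Mohar \cite{Mo21} defined a version of Cops and Robber on every compact geodesic space $X$ and proved that it has a value, the distance at which the robber can keep the cops. He observed that this value tends to $0$ as the number of cops grows, since the cops can stand at the centers of small balls that cover $X$. Thus the number $c_\eps(X)$ of cops needed to achieve value at most $\eps$ is bounded by the covering number of $X$. We call this the \emph{covering bound}. In dimension $\alpha$ it is of order $\eps^{-\alpha}$.

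In familiar spaces the covering bound is very far from the truth. The numbers $c_\eps(X)$ stay bounded on compact surfaces \cite{Mo22}, on Euclidean balls and spheres \cite{IrMoWe22}, and on compact hyperbolic manifolds \cite{IrMoWe24}. Georgakopoulos \cite{Ge23} found spaces where they are unbounded, and conjectured that this cannot happen in a doubling space, that is, in a space of finite Assouad dimension \cite[Conjecture 6.1]{Ge23}.

Our aim is to find out how far the covering bound can be improved when only the dimension is known. The answer is that its exponent can be halved, and no more, up to an additive error of $1/2$. For $\alpha>1$ and $\beta<(\alpha-1)/2$, Theorem \ref{thm:space} gives a space of Assouad dimension at most $\alpha$ with $c_\eps=\Omega(\eps^{-\beta})$. So the conjecture above fails by a power of $1/\eps$ that grows linearly with the dimension. Theorem \ref{thm:upper} shows that $\eps^{-(\alpha+1)/2-o(1)}$ cops always suffice. We do not determine the exact exponent. For graphs, we obtain that no exponent smaller than Meyniel's works for all classes of bounded doubling constant (Corollary \ref{cor:graphs}).

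The example branches at staggered places on every scale, an arrangement borrowed from Laakso \cite{La00}. On a single scale, the robber uses weights and a trap distance as in Bradshaw, Hosseini, Mohar, and Stacho \cite{BrHoMoSt23}; see also \cite{BoKuLe13}. Evasion on many scales at once has been used for a robber who is faster than the cops \cite{BaBoNaSh17}. With equal speeds there is a further obstacle: a cop who has matched the robber on one scale can copy him there forever. Our main new device is a system of \emph{keys} that prevents this, so that the gains on different scales multiply.

The upper bound is a metric counterpart of Erde's result, and we claim no novelty for a square-root saving on graphs of small diameter. However, rounding the game to a net makes the cops slower than the robber, because rounding errors accumulate as in the volatile games of \cite{Mo21}. We therefore give a self-contained proof that tolerates this loss of speed.

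\section{Value of the game and covering numbers}

\subsubsection*{Rules of the game}

Let $(X,d)$ be a compact geodesic space. In the game of \cite{Mo21} with $k$ cops, the robber chooses all initial positions and an \emph{agility} $\tau$, a positive sequence with $\sum_n\tau(n)=\infty$. In step $n$ he moves a distance at most $\tau(n)$, and then every cop does the same. The outcome is the infimum, over all steps, of the distance from the robber to the nearest cop. We denote the value of this game by $\Val_k(X)$ and put
$$c_\eps(X)=\min\{k\ge1 \mid \Val_k(X)\le\eps\}.$$
For a fixed initial position and agility, the value is the limit of the values of finite-step games, which are given by backward induction \cite[Section 4]{Mo21}. Hence we may use strategies that depend on the history of the play.

The cops' strategies will be described in continuous time, against a robber moving with speed at most $1$, and will succeed within a bounded time. Such a strategy works against every agility. Indeed, the cops learn the robber's destination before they move, so they can pretend that he travels there along a shortest path. A cop who is within distance $\eps$ at some moment keeps this distance by following the robber.

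For a connected graph $G$, we write $X(G)$ for the metric graph with edges of length $1$.

\subsubsection*{Dimension}

All balls are closed. Let $N_X(\eps)$ be the least number of balls of radius $\eps$ that cover $X$. The covering bound says that $c_\eps(X)\le N_X(\eps)$. The space is \emph{$(C,\alpha)$-homogeneous} if, whenever $0<\rho\le R$, every ball of radius $R$ can be covered by at most $C(R/\rho)^\alpha$ balls of radius $\rho$. It is \emph{$\alpha$-homogeneous} if this holds for some $C$, and then $N_X(\eps)=O(\eps^{-\alpha})$. The infimum of such $\alpha$ is the \emph{Assouad dimension} of $X$.

\section{Graphs with gates on all scales}

\subsubsection*{The base digraph}

Distances, walks and coverings in a digraph refer to its underlying multigraph, unless a walk is called directed. A walk is \emph{non-backtracking} if it never traverses an arc and then immediately the same arc in the opposite direction. For a digraph $F$, let $B(F)$ be the bipartite graph on two copies of $V(F)$ in which each arc $vw$ joins the first copy of $v$ to the second copy of $w$.

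\begin{lemma}\label{lem:base}
For every integer $m\ge1$ there is $K$ such that, for every sufficiently large integer $q$, some digraph $F$ (with loops allowed) on $M=q^{m+1}$ vertices has the following properties.
\begin{description}
\item[(F1)] All out-degrees lie between $q/2$ and $2q$.
\item[(F2)] The graph $B(F)$ is connected and has diameter at most $2\log_2M+3$.
\item[(F3)] For all vertices $u,v$, there are at most $K$ non-backtracking walks of length at most $m$ from $u$ to $v$.
\end{description}
\end{lemma}

\begin{proof}
Make each ordered pair an arc independently with probability $q/M$. We show that each property holds with probability $1-o(1)$ as $q\to\infty$. For (F1) this is the Chernoff bound.

The probability that some set of $a\le M/3$ vertices on one side of $B(F)$ has at most $2a$ neighbors is at most $2\sum_{a\ge1}M^{3a}e^{-aq/3}=o(1)$. If there is no such set, then for every $i\ge\lceil\log_2M\rceil$ the walks of length $i$ from any vertex end in more than half of one side. This gives (F2).

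Put $K=(2m(2m+3)+1)^m$ and suppose that (F3) fails for $u,v$. Start with the subgraph consisting of $u$ and $v$ and no arcs. Repeatedly add one of the walks in question that is not yet contained in it. A subgraph with $e$ arcs contains at most $(2e+1)^m$ of these walks, so we can do this $2m+3$ times. In each addition, every new vertex is incident with at least two ends of new arcs, and some end of a new arc is at an old vertex. Hence we add more arcs than vertices. The result has $e\le m(2m+3)$ arcs and at most $e-(2m+1)$ vertices. The expected number of such subgraphs is $O_m(q^{m(2m+3)}M^{-(2m+1)})=O_m(1/q)$.
\end{proof}

Let $E$ be the number of arcs of $F$, and identify the arcs with the elements of $\ZZ_E$. A \emph{key} is a pair $\kappa=(\kappa_1,\kappa_2)\in\ZZ_E^2$.

\begin{lemma}\label{lem:keys}
If $q$ is large enough, then for all vertices $v$ and keys $\kappa$ there are sets $S(v,\kappa)$ of arcs leaving $v$ such that:
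\begin{description}
\item[(S1)] $|S(v,\kappa)|\ge q/40$.
\item[(S2)] $|S(v,\kappa)\cap S(v,\kappa')|\le\frac18|S(v,\kappa)|$ whenever $\kappa\ne\kappa'$.
\item[(S3)] For every arc $e$ leaving $v$ and every $\kappa_2$, there is $\kappa_1$ with $e\in S(v,(\kappa_1,\kappa_2))$.
\end{description}
\end{lemma}

\begin{proof}
Put each of the $q_v\ge q/2$ arcs leaving $v$ into each $S(v,\kappa)$ independently with probability $1/16$. Each of the conditions $|S(v,\kappa)|\ge q_v/20$ and $|S(v,\kappa)\cap S(v,\kappa')|\le q_v/160$, and each instance of (S3), fails with probability $e^{-\Omega(q)}$. The number of conditions is polynomial in $q$.
\end{proof}

\subsubsection*{Choice of parameters}

In the rest of this section and in the next one, fix $\alpha>1$ and $0<\beta<(\alpha-1)/2$. Choose an integer $s\ge5$ with $\beta(2s+2)<(\alpha-1)(s-2)$, and apply the two lemmas with $m=2s$. Let $\lambda$ be the least even positive integer with $\lambda^{\alpha-1}\ge E$, and put
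$$\mu=q/320,\qquad \theta=16K\mu^{2-s}.$$
As $q\to\infty$, we have $\lambda=\Theta(q^{(2s+2)/(\alpha-1)})$ and $\theta^{-1}=\Theta(q^{s-2})$. Thus we can fix $q$ so large that
\begin{equation}\label{eq:par}
\mu\ge2,\qquad \lambda\ge8\log_2M+17,\qquad 2^{\lambda/8-1}\ge\mu^s,\qquad \theta\le\frac1{16\mu^2},\qquad \theta^{-1}\ge(2\lambda)^\beta .
\end{equation}
In particular, $\lambda\ge 8s+8$ and $M\le E$.

\subsubsection*{The construction}

Let $J\ge1$, $\ell_j=\lambda^j$ and $L=\ell_{J+1}$. Elements of $\ZZ_L$ are called \emph{heights}. For $0\le j\le J$, a \emph{$j$-gate} (or gate of \emph{level} $j$) is a height that is an odd multiple of $\ell_j$. Since $\lambda$ is even, no height is a gate of two levels. All gates of levels at least $j$ are multiples of $\ell_j$.

The digraph $H_j$ has a \emph{branch vertex} $(v,h)$ of height $h$ for every $v\in V(F)$ and every $j$-gate $h$. For each arc $e=vw$ of $F$ and each $j$-gate $h$, it has a directed path of length $2\ell_j$ from $(v,h)$ to $(w,h+2\ell_j)$, called an \emph{$e$-track}. The height increases by $1$ along every arc. The inner vertices $z$ of an $e$-track have \emph{label} $\lab z=e$. At any height other than a $j$-gate, $H_j$ has exactly one vertex with each label. Note that $H_j$ is connected and is a covering of a subdivision of $F$.

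The vertices of $G=G_J$ are the tuples $x=(x_0,\dots,x_J)$ in which the $x_j\in V(H_j)$ all have the same height. Suppose that this height $h$ is a $j$-gate with $j\ge1$. Then $x_j=(v,h)$ for some $v$, all other coordinates have labels, and we define
$$\kappa(x)=\Bigl(\lab x_{j-1},\ \sum_{i>j}\lab x_i\Bigr),\qquad S(x)=S(v,\kappa(x)).$$
There is an arc from $x$ to $y$ in $G$ when both of the following hold:
\begin{itemize}
\item $x_iy_i$ is an arc of $H_i$ for every $i$;
\item if the height of $x$ is a $j$-gate with $j\ge1$, then $\lab y_j\in S(x)$.
\end{itemize}
Every vertex has an outgoing arc, and all degrees are at most $2M$. The game is played on the underlying undirected graph. Moving along an arc in its own direction is called moving \emph{forward}.

For $0\le j\le J+1$, a \emph{$j$-fiber} is the set of all vertices with a given height and given coordinates $x_i$ for $i\ge j$. Thus a $0$-fiber is a single vertex, and a $(J+1)$-fiber consists of all vertices of one height.

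\begin{lemma}\label{lem:fiber}
Any two vertices of a $j$-fiber are at distance at most $\ell_j$ in $G$. In particular, $G$ is connected.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Assume it for some $j\le J$, and let $x,y$ lie in a $(j+1)$-fiber of height $h$. Take the interval of heights $I=(a,a+\ell_{j+1}]$ that contains $h$, where $a$ is a multiple of $\ell_{j+1}$. Only its last element can be a gate of level greater than $j$. For each $i>j$, fix a directed path of $H_i$ through $x_i$ whose heights run through $I$. Together with these paths, every vertex $z$ of $H_j$ with height in $I$ determines a $j$-fiber $[z]$.

Call a directed path of $H_j$ a \emph{piece} if its heights form a subinterval of $I$ and it lies in the first or in the second half of a track. A piece from $z$ to $z'$ lifts to a path of the same length in $G$ from $[z]$ to $[z']$. To see this, note that if $z$ is a branch vertex and $j\ge1$, then by (S3) we can choose coordinate $j-1$ of the starting vertex so that the first step is allowed. For $j=0$ this step is unrestricted. No other step starts at a gate of level at least $j$, so any forward move takes the coordinates $i\ge j$ along the prescribed paths.

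Some $j$-gate in $I$ is within $\ell_j$ of $h$. Each of $x_j,y_j$ is joined to a branch vertex at this gate by at most one piece. The tracks between this gate and a neighboring $j$-gate in $I$ form a subdivision of $B(F)$. Hence $x_j$ and $y_j$ are linked by a chain of $b\le2\diam B(F)+2$ pieces. Lift these pieces, and use the induction hypothesis in the $b+1$ fibers at their ends. By (F2) and (\ref{eq:par}),
$$d(x,y)\le(2b+1)\ell_j\le(8\log_2M+17)\,\ell_j\le\ell_{j+1}.$$
Since any height can be reached by moving forward, the case $j=J+1$ shows that $G$ is connected.
\end{proof}

\begin{lemma}\label{lem:dim}
The graph $G_J$ has at most $L^\alpha$ vertices. The space $X(G_J)$ has diameter at most $4L$ and is $(C,\alpha)$-homogeneous, where $C$ does not depend on $J$.
\end{lemma}

\begin{proof}
For $j\le i$, an $i$-fiber is a union of at most $E^{i-j}$ $j$-fibers. Since $\lambda E\le\lambda^\alpha$, there are at most $LE^{J+1}\le L^\alpha$ vertices. By moving forward, every point gets within time $\ell_j$ to a vertex whose height is a multiple of $\ell_j$. So Lemma \ref{lem:fiber} shows that $X(G)$ is covered by $\lambda^{\alpha(J+1-j)}$ balls of radius $2\ell_j$, for $0\le j\le J+1$. The case $j=J+1$ bounds the diameter.

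Now let $0\le j<i\le J+1$. Let $B$ be a ball of radius $\ell_i/4$, and let $B'$ be the concentric ball of radius $\ell_i/3$. Every point of $B$ is within $\ell_j$ of a vertex of $B'$ whose height is a multiple of $\ell_j$. The heights occurring in $B'$ include at most $\lambda^{i-j}$ such multiples, and at most one gate of level at least $i$. As $B'$ is connected, its projection to $H_{i'}$ lies in the interior of a single track for all but at most one $i'\ge i$. Hence $B'$ meets at most $E$ $i$-fibers of each height. It follows that $B$ is covered by $E\lambda^{\alpha(i-j)}$ balls of radius $2\ell_j$.

Given $2\le\rho\le R$, take the largest $j$ with $2\lambda^j\le\rho$ and the least $i$ with $\lambda^i\ge4R$. If $j>J$, one ball of radius $\rho$ covers the whole space. Otherwise one of the two estimates applies, and a ball of radius $R$ is covered by $E(8\lambda^2R/\rho)^\alpha$ balls of radius $\rho$. Finally, if $\rho\le R\le2$, then $O(R/\rho)$ balls suffice because the degrees are bounded. The case $\rho<2<R$ follows by combining the two.
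\end{proof}

\section{Strategy of the robber}

We first play on the graph $G=G_J$, with the robber moving first in each round. \emph{Time $t$} is the moment after $t$ rounds. The robber starts at height $0$ and always moves forward, so his height at time $t$ is $t$ modulo $L$. We call $t$ a \emph{$j$-time} if this height is a $j$-gate. At $0$-times he takes an arbitrary track, and it remains to specify his choices at $j$-times for $1\le j\le J$. We write $r$ for his position, and $c$ both for a cop and for that cop's position.

For vertices $x,z$ of a digraph, the \emph{trap distance} $\tr(x,z)$ is the least $u\ge0$ such that some directed walk of length $u$ from $x$ ends within distance $u$ of $z$. It is $\infty$ if there is no such $u$. If $xx'$ is an arc and $z'$ is equal or adjacent to $z$, then $\tr(x,z)\le\tr(x',z')+1$. Thus \emph{trap distances from the robber to the cops decrease by at most $1$ per round}. Put
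$$D_j(c)=\max_{j\le i\le J}\tr(r_i,c_i)\quad(0\le j\le J),\qquad D_{J+1}(c)=0,$$
and let $A_j(t)$ be the set of cops with $D_j(c)\le\ell_j/4$ at time $t$. Then $A_0(t)\subseteq A_1(t)\subseteq\dots\subseteq A_{J+1}(t)$, and the last set contains all cops. The robber's aim is to keep $A_1(t)$ empty.

Fix $1\le j\le J$. Let the oriented tree $T_j$ be the universal cover of $H_j$, and let $\tilde r$ follow a lift of the walk of $r_j$. The lifts of the walk of $c_j$ are called the \emph{copies} of the cop $c$. At any time they occupy the preimages of $c_j$, one each, and $\tr(r_j,c_j)$ is the minimum of $\tr(\tilde r,z)$ over these copies $z$. At a $j$-time $t$, for a copy $z$ of $c$, put $n(z)=\lceil\tr(\tilde r,z)/(2\ell_j)\rceil$ and define its \emph{weight}
$$
w(z)=\begin{cases}\mu^{-n(z)}\,2^{-D_{j+1}(c)/(2\ell_j)}, &\text{if $n(z)\le s$ and $c\in A_{j+1}(t)$;}\\ 0,&\text{otherwise.}\end{cases}
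$$
Let $\Phi_j(t)$ be the total weight of all copies of all cops.

\begin{lemma}\label{lem:count}
If $t$ is a $j$-time and $t\le t'\le t+2\ell_j$, then $|A_j(t')|\le4\mu^2\Phi_j(t)$.
\end{lemma}

\begin{proof}
A cop $c\in A_j(t')$ had $D_j(c)\le4\ell_j\le\ell_{j+1}/4$ at time $t$. So he belonged to $A_{j+1}(t)$ and had a copy $z$ with $n(z)\le2$. This copy had weight at least $1/(4\mu^2)$.
\end{proof}

The next lemma is where the keys are used. A cop who shares the robber's $j$th coordinate can follow only few of his choices, unless that cop is also close to him on the next finer scale.

\begin{lemma}\label{lem:step}
Let $t$ be a $j$-time and $t'=t+2\ell_j$. At time $t$ the robber can choose $e\in S(r)$ so that, if he takes the $e$-track and keeps moving forward, then in every continuation
$$\Phi_j(t')\le\tfrac14\Phi_j(t)+|A_{j-1}(t)|+K\mu^{-s}|A_{j+1}(t')|.$$
\end{lemma}

\begin{proof}
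Unprimed symbols refer to time $t$ and primed ones to time $t'$. We have $n'(z)\ge n(z)-1$ and $D'_{j+1}(c)\ge D_{j+1}(c)-2\ell_j$.

Suppose that the robber takes $e$ and that a copy $z$ of $c$ has $w'(z)>0$. Then $T_j$ contains a directed path from $\tilde r$ to some vertex $y$ that starts with the $e$-track and has length $u\ge2\ell_j$, such that the copy can reach $y$ within $u$ rounds, starting with the moves he actually made. If $z\ne\tilde r$, then $d(z,y)\le u=d(\tilde r,y)$ forces $z$ and $y$ to lie in the same component of $T_j-\tilde r$. For a given $z$, this is possible for at most one $e$. If $z=\tilde r$, then the copy must enter the $e$-track in the very first round, and so $e\in S(c)$.

We divide the copies into four classes.

\smallskip
(a) \emph{$w(z)=0$.} Either $n(z)>s$, and then $n'(z)\ge s$; or $D_{j+1}(c)>\ell_{j+1}/4$, and then $D'_{j+1}(c)/(2\ell_j)\ge\lambda/8-1$. In both cases (\ref{eq:par}) gives $w'(z)\le\mu^{-s}$.

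A copy with $w'(z)>0$ belongs to a cop in $A_{j+1}(t')$, and at time $t'$ it is within distance $4s\ell_j$ of the branch vertex $\tilde r'$. Replace each such copy of a given cop by the initial vertex of its track, unless it is at a branch vertex already. We get distinct lifts of one branch vertex, each at most $2s$ tracks away from $\tilde r'$. The paths to them from $\tilde r'$ project to distinct non-backtracking walks in $F$ with the same ends. By (F3) there are at most $K$ of them. So this class contributes at most $K\mu^{-s}|A_{j+1}(t')|$ to $\Phi_j(t')$.

\smallskip
(b) \emph{$w(z)>0$, $z=\tilde r$ and $\kappa(c)=\kappa(r)$.} Here $c_j=r_j$, and the first entries of the keys give $c_{j-1}=r_{j-1}$. For $i>j$ we have $\tr(r_i,c_i)\le\ell_{j+1}/4$, so $r_i$ and $c_i$ are joined by a walk whose heights stay within $\ell_{j+1}/4$ of $t$. If there is no $i$-gate in this range, the walk stays inside one track, and $c_i=r_i$. The range contains at most one gate of level greater than $j$, so $c_i\ne r_i$ for at most one $i>j$. The equality of the second entries of the keys excludes this last possibility. Hence $D_{j-1}(c)=0$ and $c\in A_{j-1}(t)$. Each cop has at most one copy at $\tilde r$ and weights are at most $1$, so this class contributes at most $|A_{j-1}(t)|$.

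\smallskip
(c) \emph{$w(z)>0$, $z=\tilde r$ and $\kappa(c)\ne\kappa(r)$.} Since $n(z)=0$, we have $w'(z)\le2w(z)$. Charge $2w(z)$ to each arc of $S(r)\cap S(c)$. By (S2), the average charge over $S(r)$ is at most $w(z)/4$.

\smallskip
(d) \emph{$w(z)>0$ and $z\ne\tilde r$.} Now $w'(z)\le2\mu w(z)$. Charge this amount to the arc of $S(r)$ that leads into the component of $T_j-\tilde r$ containing $z$, if there is one. By (S1) we have $|S(r)|\ge8\mu$, so the average charge is again at most $w(z)/4$.

\smallskip
The charges are known at time $t$. The robber takes an arc with the least total charge, and then classes (c) and (d) together contribute at most $\Phi_j(t)/4$.
\end{proof}

\begin{lemma}\label{lem:escape}
Suppose that $k<\theta^{-J}$ cops start at height $L/2$. Then the robber can ensure that after every round his vertex is free of cops.
\end{lemma}

\begin{proof}
Put $k_j=k\theta^{J+1-j}$. At each $j$-time ($1\le j\le J$) the robber uses Lemma \ref{lem:step}. These instructions do not conflict, since no height is a gate of two levels. We prove by induction on $t$ that
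\begin{enumerate}
\item[(i)] $|A_j(t)|\le k_j$ for $0\le j\le J+1$;
\item[(ii)] $\Phi_j(t)\le k_j/(4\mu^2)$ if $t$ is a $j$-time and $1\le j\le J$.
\end{enumerate}
Let $1\le j\le J$. Comparing heights, we see that $\tr(r_j,c_j)\ge L/4$ for every cop at time $0$. So for $t\le\ell_j$ this trap distance is at least $(\lambda/4-1)\ell_j>2s\ell_j$. Hence $A_j(t)=\emptyset$ for $t\le\ell_j$, and $\Phi_j$ vanishes at the first $j$-time, which is $\ell_j$.

If $t>\ell_j$, then (i) for this $j$ follows from Lemma \ref{lem:count} and from (ii) at the last $j$-time before $t$. For $j=J+1$, statement (i) is trivial. As $k_1<1$, we get $A_1(t)=\emptyset$, which also gives (i) for $j=0$. Now let $t$ be a $j$-time other than the first. By Lemma \ref{lem:step}, the definition of $\theta$, and (\ref{eq:par}),
$$\Phi_j(t)\le\frac{k_j}{16\mu^2}+\theta k_j+\frac{K\mu^{-s}}{\theta}\,k_j\le\frac{3k_j}{16\mu^2}.$$
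This proves (ii) and completes the induction. A cop at the robber's vertex would belong to the empty set $A_1(t)$.
\end{proof}

Cops who win on a connected graph can win from any initial position. Therefore $c(G_J)\ge\theta^{-J}\ge(2\lambda)^{\beta J}$, which is at least $(4L)^\beta$ for large $J$. With Lemma \ref{lem:dim}, this gives the following.

\begin{corollary}\label{cor:graphs}
For $\alpha>1$ and $0<\beta<(\alpha-1)/2$ there are a constant $C$ and arbitrarily large connected graphs $G$ such that $X(G)$ is $(C,\alpha)$-homogeneous and
$$c(G)\ge\max\bigl\{(\diam G)^\beta,\ |V(G)|^{\beta/\alpha}\bigr\}.$$
In particular, for every $\delta>0$ there is an infinite family of graphs of bounded doubling constant with $c(G)\ge|V(G)|^{1/2-\delta}$.
\end{corollary}

To get a single space, we glue together rescaled graphs as in \cite{Ge23}, and round the cops to vertices as in \cite[Theorem 8]{Mo22}. The graphs are attached at different points in order to preserve the dimension.

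\begin{theorem}\label{thm:space}
For $\alpha>1$ and $0<\beta<(\alpha-1)/2$ there are an $\alpha$-homogeneous compact geodesic space $X$ and a constant $a>0$ such that
$$\Val_k(X)\ge a\,k^{-1/\beta}\quad\text{for all }k\ge1 .$$
Consequently, $c_\eps(X)\ge(a/\eps)^\beta$ for all $\eps>0$.
\end{theorem}

\begin{proof}
Let $X_J$ be $X(G_J)$ rescaled so that its edges have length $\eta_J=(2\lambda)^{-J}$. Its diameter is at most $4\lambda2^{-J}$. For every $J\ge1$, identify one vertex of $X_J$ with the point $2^{-J}$ of $[0,1]$. The resulting space $X$ is compact and geodesic. Sending everything outside $X_J$ to its point of attachment is a $1$-Lipschitz retraction onto $X_J$.

Let $B$ be a ball of radius $R$, and let $\rho\le R$. At most two spaces $X_J$ with $2^{-J}\ge R$ meet $B$. By Lemma \ref{lem:dim}, their intersections with $B$ are covered by $O((R/\rho)^\alpha)$ balls of radius $\rho$. Each $X_J$ with $\rho/(8\lambda)<2^{-J}<R$ is covered by $O((2^{-J}/\rho)^\alpha)$ such balls, and these numbers add up to $O((R/\rho)^\alpha)$. Any other $X_J$ that meets $B$ has diameter at most $\rho/2$. All of these, together with $B\cap[0,1]$, are covered by $O(R/\rho)$ balls. So $X$ is $\alpha$-homogeneous.

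Given $k$, take the least $J$ with $k<(2\lambda)^{\beta J}$. The robber chooses the constant agility $\eta_J$ and the initial position of Lemma \ref{lem:escape} in $X_J$. For each cop he maintains a \emph{shadow}, a vertex of $X_J$ within $\eta_J/2$ of the image of the cop under the retraction. After a step, this distance is at most $3\eta_J/2$. If it exceeds $\eta_J/2$, the shadow traverses the edge on which a shortest path to the image begins, and this restores the bound. Thus the shadows move as cops on $G_J$, and the robber avoids them by Lemma \ref{lem:escape}. He stays at distance at least $\eta_J/2\ge k^{-1/\beta}/(4\lambda)$ from every cop.
\end{proof}

\section{Strategies of the cops}

We now show that the exponent in Theorem \ref{thm:space} cannot be increased by more than $1$. The main work concerns a finite game in which the cops are slightly slower than the robber.

Let $\Gamma$ be a connected graph with $N\ge2$ vertices and diameter at most $D$, where $D$ is an integer. Let $p\ge8$ be an integer, and put
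$$n=pD,\qquad \sigma=\frac{p+2}{2p-8}.$$
The \emph{slow game} has $n$ rounds. The robber follows a \emph{route} $y=(y_0,\dots,y_n)$, in which consecutive vertices are equal or adjacent. All cops start at one fixed vertex. In round $a$ the robber moves to $y_a$. Then each cop, knowing $y_0,\dots,y_a$, may move along an edge, unless $p$ divides $a$. A cop \emph{catches} the route if, for some $a$, he is at $y_a$ just before or just after his turn in round $a$. An index $a\ge1$ is \emph{new} if $y_a\notin\{y_1,\dots,y_{a-1}\}$.

\begin{lemma}\label{lem:convoy}
There is a strategy for $n+1$ cops that catches every route with fewer than $n-2D$ new indices.
\end{lemma}

\begin{proof}
The cops go together to $y_0$, using at most $D$ of their $n-D$ moves. From then on, suppose that the group is at $v\ne y_a$ and may move in round $a$. Let $b<a$ be the last index so far with $y_b=v$. One cop stays at $v$ forever, and the others move to $y_{b+1}$. If the route is never caught, then $v$ does not occur in it after index $b$, whereas all later positions of the group do. So the group enters at least $n-2D$ distinct vertices among $y_1,\dots,y_n$.
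\end{proof}

Against the remaining routes, a cop guesses the future of the route and walks along it backwards.

\begin{lemma}\label{lem:one}
For every probability distribution on the routes with at least $n-2D$ new indices, a single cop has a strategy that catches the route with probability at least $\frac n2(8nN)^{-\sigma}$.
\end{lemma}

\begin{proof}
By averaging, it suffices to give a randomized strategy. Let $\PP_a$ denote probability conditional on $y_0,\dots,y_a$, and put
$$\pi_a(z)=\PP_a(y_n=z),\qquad g_a(z)=\sum_{b=a+1}^n\PP_a(y_b=z).$$
Let $u=2D$. In any $u$ consecutive rounds the cop can reach any vertex. Let $\mathcal A$ be the set of rounds $a$ with $u<a<n$ that are not divisible by $p$.

The cop first picks one of the following mutually exclusive plans. With probability $1/2$, he goes to a uniformly random vertex and becomes \emph{active} there at the end of round $u$. For each $a\in\mathcal A$, with probability $1/(2n)$, he waits until the end of round $a-u$, goes to a vertex drawn from $\pi_{a-u}$, and becomes active there at the end of round $a$. With the remaining probability he does nothing. In round $a>u$, an active cop at $z$ applies the following two rules in turn, and otherwise stays put.
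\begin{description}
\item[(R1)] If $z=y_a$ and $a$ is new, he \emph{retires} (stops being active for good) with probability $1/2$.
\item[(R2)] If he is still active, $a\in\mathcal A$ and $g_a(z)>0$, he picks a pair $(b,z')$, where $a<b\le n$, with probability $\PP_a(y_b=z,\ y_{b-1}=z')/g_a(z)$, and moves to $z'$. If $b=a+1$, so that $z'=y_a$, he retires.
\end{description}
A cop who retires has caught the route. For a given route, let $m_a(z)$ be the probability that he is active at $z$ at the end of round $a$. Let $m_a'(z)$ be the same probability just after (R1), and let $\gamma_a$ be the probability that he retires under (R2) in round $a$. These numbers depend only on $y_0,\dots,y_a$. Taking expectations over the route and using natural logarithms, define
$$\Psi_a=\EE\sum_{b>a}\log m_a(y_b)=\EE\sum_zg_a(z)\log m_a(z),$$
and define $\Psi_a'$ in the same way from $m_a'$. Then $\Psi_u\ge-n\log(2N)$ and $\Psi_n=0$.

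If $a$ is new, let $\nu_a$ be the number of $b>a$ with $y_b=y_a$; otherwise let $\nu_a=0$. Then $\sum_a\nu_a\le n$, and rule (R1) gives
\begin{equation}\label{eq:R1}
\Psi_a'+\EE\log m_{a-1}(y_a)=\Psi_{a-1}-\EE\nu_a\log2 .
\end{equation}

If $a\notin\mathcal A$, then $\Psi_a=\Psi'_a$. Let $a\in\mathcal A$. For nonnegative functions $g,m$, put $Q(g,m)=\sum_{g(z)>0}g(z)\log\bigl(m(z)/g(z)\bigr)$. By the log-sum inequality, $Q$ is superadditive in the pair $(g,m)$, and it does not decrease when the same Markov kernel is applied to $g$ and $m$. Rule (R2) is a Markov kernel from the support of $g_a$ to $V(\Gamma)$ together with a retired state. It sends $g_a$ to $g_a-\pi_a$ on $V(\Gamma)$ and mass $1$ on the retired state. It sends the restriction of $m_a'$ to at most $m_a-\pi_{a-u}/(2n)$ on $V(\Gamma)$ and mass $\gamma_a$ on the retired state. Hence
\begin{align*}
Q(g_a,m_a)&\ge Q\Bigl(g_a-\pi_a,\ m_a-\frac{\pi_{a-u}}{2n}\Bigr)+Q\Bigl(\pi_a,\frac{\pi_{a-u}}{2n}\Bigr)\\
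&\ge Q(g_a,m'_a)-\log\gamma_a+Q(\pi_a,\pi_{a-u})-\log(2n).
\end{align*}
Let $h_a=-\EE\log\pi_a(y_n)$ be the conditional entropy of $y_n$ given $y_0,\dots,y_a$. Cancel $\sum_z g_a(z)\log g_a(z)$ on both sides and take expectations to get
\begin{equation}\label{eq:R2}
\Psi_a+\EE\log\gamma_a\ge\Psi_a'-\log(2n)-(h_{a-u}-h_a).
\end{equation}
All terms on the left of (\ref{eq:R1}) and (\ref{eq:R2}) are nonpositive, so by induction on $a$ they are finite. The sequence $h_a$ is non-increasing and lies in $[0,\log N]$, whence $\sum_{a\in\mathcal A}(h_{a-u}-h_a)\le u\log N$. Summing over $u<a\le n$, we obtain
\begin{equation}\label{eq:sum}
\EE\Bigl[\sum_{a=u+1}^n\log m_{a-1}(y_a)+\sum_{a\in\mathcal A}\log\gamma_a\Bigr]\ge-n\log(8nN)-u\log N\ge-(n+u)\log(8nN).
\end{equation}

Let $f(y)$ be the probability that the route $y$ is caught. The cop retires at most once. So the numbers $m_{a-1}(y_a)$ for new $a>u$, together with the numbers $\gamma_a$ for $a\in\mathcal A$, add up to at most $2f(y)$. There are at least $n-4D$ numbers of each kind. Keep exactly $n^*=2n-8D\ge n$ of them, and drop all other terms of the bracket in (\ref{eq:sum}), which are nonpositive. By the concavity of the logarithm, the bracket is at most $n^*\log(2f(y)/n)$, and its expectation is at most $n^*\log(2\,\EE f/n)$. Since $(n+u)/n^*=\sigma$, the lemma follows.
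\end{proof}

\begin{corollary}\label{cor:slow}
In the slow game, at most $n+2+3(8nN)^\sigma\log N$ cops are needed to catch every route.
\end{corollary}

\begin{proof}
Start with the cops of Lemma \ref{lem:convoy}. Add further cops one by one, each time applying Lemma \ref{lem:one} to the uniform distribution on the routes not yet caught. There are at most $N^{n+1}\le N^{3n/2}$ routes. After $k$ additions, at most $N^{3n/2}\exp(-\frac{kn}2(8nN)^{-\sigma})$ are left. This is less than $1$ once $k>3(8nN)^\sigma\log N$.
\end{proof}

The strategies in this corollary are deterministic, so they also defeat a robber who watches the cops.

\begin{theorem}\label{thm:upper}
Let $X$ be a compact geodesic space and $\alpha>1$. As $\eps\to0$:

(a) If $N_X(\eps)=O(\eps^{-\alpha})$, then $c_\eps(X)\le\eps^{-(\alpha+1)/2-o(1)}$.

(b) If $X$ is $\alpha$-homogeneous, then also $c_\eps(X)=O(\eps^{-(\alpha-1)})$.
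\end{theorem}

\begin{proof}
We may assume that $X$ has more than one point and that $\eps$ is small.

(a) Fix $p\ge8$, and put $h=\eps/4$ and $\rho=h/(2p-2)$. The vertices of $\Gamma$ are the centers of $N=N_X(\rho)$ balls of radius $\rho$ covering $X$. Two of them are adjacent if their distance is at most $h+2\rho=hp/(p-1)$. Subdividing shortest paths shows that $\Gamma$ has diameter at most $D=\lceil(\diam X)/h\rceil$.

The cops gather at one vertex and then start the clock. Let $y_a$ be a vertex nearest to the robber at time $ah$. These vertices form a route, against which imaginary cops play the strategy of Corollary \ref{cor:slow}. An imaginary cop stops once he has caught the route. Each real cop follows the path of his imaginary cop at unit speed, replacing edges by shortest paths, and waits whenever he has caught up.

In any $i$ consecutive rounds, an imaginary cop makes at most $i(p-1)/p+1$ moves, of total length at most $(i+2)h$. The time between the first and the last of these rounds is $(i-1)h$. Applying this to the rounds since the real cop last caught up, we see that he is never more than $3h$ behind. So when the route is caught, some real cop is within $3h+\rho\le\eps$ of the robber.

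For fixed $p$ we have $n=O(\eps^{-1})$ and $N=O(\eps^{-\alpha})$. Thus we have used $O(\eps^{-(\alpha+1)\sigma}\log(1/\eps))$ cops. Finally, $\sigma\to1/2$ as $p\to\infty$.

(b) This is the usual separator argument. Say that the robber is \emph{confined} to a ball if he is in it and cannot leave it without coming within $\eps$ of a stationary cop. Initially he is confined to a ball of radius $\diam X$. Suppose that he is confined to a ball of radius $R\ge2\eps$, and cover it with $O(1)$ balls of radius $R/4$, with centers $x_i$. The ball of radius $R/2$ around $x_i$ is covered by $O((R/\eps)^\alpha)$ balls of radius $\eps$. Consider the spheres around $x_i$ with radii $R/4,\ R/4+3\eps,\ R/4+6\eps,\dots$ not exceeding $R/2$. There are at least $R/(12\eps)$ of them, and a ball of radius $\eps$ meets at most one. So one of these spheres is covered by $O((R/\eps)^{\alpha-1})$ balls of radius $\eps$.

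Send new cops to the centers of these balls, for every $i$. Once they have arrived, the robber is confined to a ball of radius $R/2$. Repeat this until $R<2\eps$, and then cover the last ball with $O(1)$ further cops. The numbers of cops used are bounded by a geometric series with sum $O(\eps^{-(\alpha-1)})$.
\end{proof}

A space of Assouad dimension at most $\alpha$ is $\alpha'$-homogeneous for every $\alpha'>\alpha$. Theorems \ref{thm:space} and \ref{thm:upper} therefore combine into our final statement.

\begin{theorem}\label{thm:main}
For $\alpha>1$, let $\beta^*(\alpha)$ be the supremum of\/ $\limsup_{\eps\to0}\log c_\eps(X)/\log(1/\eps)$ over all compact geodesic spaces $X$ of Assouad dimension at most $\alpha$. Then
$$\frac{\alpha-1}2\le\beta^*(\alpha)\le\min\Bigl\{\alpha-1,\ \frac{\alpha+1}2\Bigr\}.$$
\end{theorem}

In terms of the value of the game, the covering bound gives $\Val_k(X)\le k^{-1/\alpha+o(1)}$ for these spaces. The exponent $1/\alpha$ can always be replaced by $2/(\alpha+1)$, and in general by nothing larger than $2/(\alpha-1)$. The exact value of $\beta^*(\alpha)$ remains open.

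\end{document}
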